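# Degrees of Freedom of the Trend in a Sieve Bootstrap: the Threshold (2/π)√n when AIC Searches O(√n) Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sieve bootstrap for a time series trend fits an autoregression to detrended data, usually with an order chosen by AIC. We ask how flexible the trend estimate may be before AIC starts to model the smoother rather than the noise. The noise is AR(∞) with i.i.d. innovations and four moments. The trend is removed by a symmetric, shrinking, nearly shift invariant linear smoother with $\nu$ degrees of freedom and small bias.

If AIC searches $O(\sqrt n)$ lags and $\limsup\nu/\sqrt n<2/\pi$, the bootstrap is consistent, uniformly over all linear statistics. The constant is best possible: for trigonometric regression with any larger constant, a sufficiently long range of order $\sqrt n$ makes the coverage arbitrarily small. In that example the limit of AIC is described by the gap probability of the sine process. The general result rests on a lower bound for the finite prediction error of a spectral density with a small hole of arbitrary shape.

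**Key words and phrases.** AIC, AR(∞), degrees of freedom, linear smoother, orthogonal polynomials, prediction error, rearrangement, sine kernel.

## 1 Introduction

Consider observations $Y_t=s(t)+Z_t$, $t=1,\dots,n$, with a deterministic trend and stationary noise. Bühlmann (1996, 1998) obtains confidence regions for the trend by subtracting an estimate of it, fitting a long autoregression to the residuals and resampling the innovations. He recommends AIC for the order, and argues informally that working with residuals causes only some harmless overfitting. His simulations contain a warning, though. An autoregressive variance estimate based on the residuals of a narrow kernel smoother was too small by a factor of about six, while the bootstrap based on a wider smoother worked, cf. Bühlmann (1996, section 5). How many degrees of freedom can the trend estimate have?

Detrending with $\nu$ degrees of freedom cuts a hole of mass $\nu/n$ into the spectrum of the residuals. An autoregression whose order is comparable to $n/\nu$ reproduces this hole, and the bootstrap noise then lacks the frequencies which drive the error of the trend estimate. The question is whether AIC finds the hole worth fitting.

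For nearly shift invariant symmetric shrinking smoothers with small bias, and search ranges of length $O(\sqrt n)$, we show that it does not if $\limsup\nu/\sqrt n<2/\pi$, whatever the shape of the hole. Trigonometric regression shows that $2/\pi$ cannot be increased. When the hole has a limiting shape and the range is proportional to $n/\nu$, we find the exact critical value of $\nu/\sqrt n$. It lies in $[2/\pi,1]$ and does not depend on the noise.

For independent errors, Bickel and Freedman (1983) showed that the residual bootstrap handles all contrasts in a regression as soon as $\nu=o(n)$. For dependent errors, Bühlmann (1996, 1998) treats fixed $\nu$, or kernel pilots with $\nu=o(n^{1/5})$, and a non-random order $o((n/\log n)^{1/4})$. Friedrich and Lin (2024) extend the method to time-varying coefficients. Friedrich et al. (2020) study a wild bootstrap whose non-random memory length obeys a condition like the one in our Theorem 3.1(i). The efficiency theory of AIC, cf. Shibata (1980), Ing and Wei (2005), Jirak and Köstenberger (2024), concerns observed stationary series and ranges $o(\sqrt n)$. Our threshold requires an expansion of the criterion for residuals, at orders proportional to $\sqrt n$.

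Section 2 describes the procedure and section 3 states the results on the bootstrap. Section 4 gives the two tools behind them, an inequality for prediction errors and an expansion of AIC. Section 5 is a discussion. All proofs are in the appendix.

## 2 Model, smoothers and resampling scheme

The noise satisfies $\sum_{j\ge0}\phi_jZ_{t-j}=\varepsilon_t$ with $\phi_0=1$. Put $\Phi(z)=\sum\phi_jz^j$ and $\Psi(z)=1/\Phi(z)=\sum\psi_jz^j$. We write $\int F$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}F(\lambda)d\lambda$, and evaluate power series at $z=e^{i\lambda}$. The spectral density $f$ is scaled so that $R(j)=Cov(Z_0,Z_j)=\int e^{ij\lambda}f$.

The trend vector $s=(s(1),\dots,s(n))'$ may depend on $n$. It is estimated by $\hat s=SY$ with a non-random $n\times n$ matrix $S$. Define

$$\nu=\mathrm{tr}(2S-S^2),\qquad a=\nu/n,\qquad b=(I-S)s,\qquad \delta=(\nu+\|b\|^2+\sqrt n)/n .$$

Here $\nu$ is the number of degrees of freedom lost from the residuals, cf. Buja et al. (1989), and $b$ is the part of the trend left in them.

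**Example 2.1** (Least squares). $S$ is the projection on $J$ linearly independent regressors, and $\nu=J$. By *trigonometric regression* we mean that $J$ is odd and the regressors span the functions $e^{2\pi ikt/n}$, $|k|<J/2$.

**Example 2.2** (Kernel smoothing). Let $K$ be an even, Lipschitz, compactly supported and positive definite probability density, such as the Parzen kernel. Reflect the series about $1/2$ and $n+1/2$, and average it with weights proportional to $K(j/(nh))$, where $h\to0$ and $nh\to\infty$. Then $\nu\sim c_K/h$ with $c_K=2K(0)-\int_{\mathbb R}K^2(x)dx$.

### 2.1 The sieve bootstrap with AIC order

Let $P=P(n)\le n/2$ be the largest order considered.

**Step 1:** Form the residuals $X=Y-\hat s$ and their autocovariances $\hat R(j)=n^{-1}\sum_{t=1}^{n-|j|}X_tX_{t+|j|}$.

**Step 2:** From $\hat R$ compute the Yule-Walker polynomials $\hat\Phi_p$ and innovation variances $\hat v_p$. Let $\hat p$ minimize $AIC(p)=n\log\hat v_p+2p$ over $0\le p\le P$.

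**Step 3:** Apply the filter $\hat\Phi_{\hat p}$ to $X$ at times $\hat p+1,\dots,n$, center the results, and draw $\varepsilon_t^*$ from them with replacement.

**Step 4:** Let $Z^*$ be the stationary autoregression with polynomial $\hat\Phi_{\hat p}$ and innovations $\varepsilon^*$. Put $Y^*=\hat s+Z^*$ and $\hat s^*=SY^*$.

With $d_2$ the Mallows (quadratic Wasserstein) distance, let

$$\Delta_n=\sup_{c\in\mathbb R^n,\ \|c\|=1}d_2\Big(\mathcal L^*\big(\textstyle\sum_tc_tZ_t^*\big),\ \mathcal L\big(\sum_tc_tZ_t\big)\Big).$$

We call the bootstrap *consistent* if $\Delta_n=o_P(1)$, and *inconsistent* if $\mathbb P[\Delta_n>\eta]\to1$ for some $\eta>0$. Consistency covers the stochastic part of every linear trend estimator at once.

## 3 Validity and failure of the bootstrap

Our conditions on the noise are the weakest versions of those in Bühlmann (1996).

**(A1)** The $\varepsilon_t$ are i.i.d. with mean zero, positive variance and $\mathbb E\varepsilon_t^4<\infty$.

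**(A2)** $\Phi(z)\ne0$ for $|z|\le1$, and $\sum j|\phi_j|<\infty$.

For the smoother, extend $S$ by zero to an operator on $\ell^2(\mathbb Z)$. Let $B$ be the shift and $\|\cdot\|_F$ the Frobenius norm.

**(S1)** $S$ is symmetric with eigenvalues in $[0,1]$, and $\nu=o(n)$.

**(S2)** $\|SB-BS\|_F^2=o(\nu+\sqrt n)$.

**(S3)** $\|b\|^2=o(\nu+\sqrt n)$.

Condition (S2) takes the place of Grenander's conditions. In example 2.1, suppose that the regressors span a shift invariant space of functions on $\mathbb Z$, as polynomials, sine-cosine pairs and seasonal dummies do. The ranges of $S$ and $BSB^{-1}$ then share a subspace of codimension at most two, so $\|SB-BS\|_F^2\le4$.

In example 2.2, $S$ is symmetric and its eigenvalues are values of the transfer function of the weights, so (S1) holds. Only the corners of $S$ contribute to the commutator, and $\|SB-BS\|_F^2=O(1/(nh))$. If $s(t)=m(t/n)$ with $m$ Lipschitz, then $\|b\|^2=O(nh^2)$, and (S3) holds for $h=o(n^{-1/4})$.

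### 3.1 The threshold 2/π

**Theorem 3.1** *Assume (A1), (A2), (S1) and $P\to\infty$. The bootstrap is consistent in each of the following cases.*

*(i) $P(\nu+\|b\|^2+\sqrt n)=o(n)$.*

*(ii) (S2) and (S3) hold, $P=O(\sqrt n)$ and $\limsup\nu/\sqrt n<2/\pi$.*

In case (i) the range is too short to reach the hole. This covers every correctly specified regression with $o(n)$ regressors, if $P$ grows slowly enough. In case (ii) the range may contain harmful orders, but AIC avoids them.

For the converse, fix $x,\alpha\in(0,1)$ and put $t_0=\lfloor nx\rfloor$. Consider the interval

$$I_n=[\hat s(t_0)-\hat q_{1-\alpha/2},\ \hat s(t_0)-\hat q_{\alpha/2}],$$

where the $\hat q$'s are bootstrap quantiles of $\hat s^*(t_0)-\hat s(t_0)$.

**Theorem 3.2** *Assume (A1) and (A2). Consider a correctly specified trigonometric regression with $J=o(n)$ and $\liminf J/\sqrt n>2/\pi$. For every $\eta>0$ there is an $L<\infty$ such that, whenever $Ln/J\le P\le n/2$,*

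$$\limsup_{n\to\infty}\mathbb P[s(t_0)\in I_n]\le\eta .$$

*In particular, the coverage tends to zero if $PJ/n\to\infty$.*

Since $Ln/J=O(\sqrt n)$, the constant in Theorem 3.1(ii) is best possible.

### 3.2 The critical value for a given smoother and range

Define the *hole* of the smoother by

$$g(\lambda)=n^{-1}\sum_{t,t'=1}^n(2S-S^2)_{tt'}e^{i(t-t')\lambda}=\sum_jg_je^{ij\lambda},\qquad w=1-g .$$

Under (S1), $g$ is even, $0\le g\le1$ and $\int g=a$. For unit white noise and $b=0$, $w$ is the expected periodogram of the residuals. The next condition gives the hole a limiting shape.

**(S4)** There is a continuous function $\chi$ with $\max_{|j|\le L/a}|g_j/a-\chi(aj)|\to0$ for every $L$.

For trigonometric regression, $g_j=(1-|j|/n)\sin(\pi aj)/(n\sin(\pi j/n))$. So (S4) holds with $\chi(x)=\sin(\pi x)/(\pi x)$ when $J\to\infty$. In example 2.2 it holds with $\chi(x)=c_K^{-1}(2K-K*K)(x/c_K)$.

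Let $\mathcal K_\tau$ be the operator on $L^2[0,\tau]$ with kernel $\chi(x-y)$, and put

$$H(\tau)=1+\langle\chi,(I-\mathcal K_\tau)^{-1}\chi\rangle_{L^2[0,\tau]} .$$

**Theorem 3.3** *Assume (A1), (A2) and (S1)-(S4). Let $\nu/\sqrt n\to\gamma\in(0,\infty]$ and $Pa\to L\in(0,\infty)$. Then $H$ is well defined, and the distance from $\hat pa$ to the set of maximizers of $H(\tau)-\tau/\gamma^2$ on $[0,L]$ is $o_P(1)$. The number*

$$\gamma_*=\Big(\sup_{0<\tau\le L}\frac{H(\tau)-1}{\tau}\Big)^{-1/2}$$

*lies in $[2/\pi,1]$. The bootstrap is consistent if $\gamma<\gamma_*$ and inconsistent if $\gamma>\gamma_*$.*

The case $\gamma=\infty$ has $P=o(\sqrt n)$, which is the range proposed by Bühlmann (1996). It shows that $P\nu=o(n)$ in Theorem 3.1(i) cannot be relaxed to $P\nu=O(n)$.

By reflection, $H(\tau)$ is the value at $(\tau,\tau)$ of the resolvent kernel of $\mathcal K_\tau$. The usual formula for the derivative of a Fredholm determinant therefore gives

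$$H(\tau)=-\frac{d}{d\tau}\log\det(I-\mathcal K_\tau).$$

For trigonometric regression, this determinant is the probability that the sine process of random matrix theory has no point in $[0,\tau]$. Its logarithm is asymptotic to $-\pi^2\tau^2/8$, cf. Widom (1994). Hence, in this example,

$$\int_0^\tau H(x)dx\sim\pi^2\tau^2/8\qquad(\tau\to\infty).\tag{3.1}$$

## 4 What AIC can gain from a hole

For an even weight $w\ge0$, let $v_p(w)$ be the minimum of $\int|A|^2w$ over polynomials $A$ of degree at most $p$ with $A(0)=1$. This is the error of prediction from $p$ past values.

**Theorem 4.1** *There is an absolute constant $a_0>0$ with the following property. If $w$ is even, $0\le w\le1$ and $\int w=1-a$ with $a\le a_0$, then*

$$v_p(w)\ge(1-a)\cos^{2p}(\pi a/2)\qquad\text{for all }p\ge0 .$$

Equality holds at $p=0$. For the indicator of an arc, $v_p(w)^{1/(2p)}\to\cos(\pi a/2)$, cf. Rosenblatt (1957), and Babayan et al. (2020) for extensions. So neither factor can be improved. Both are needed, because the factor $1-Ca$ with $C>1$ would allow AIC an additional gain proportional to $\nu$.

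For the indicator of a single arc, Magnus (2006) proved the stronger statement that $v_p(w)/\cos^{2p}(\pi a/2)$ increases. For general weights, the bounds known to us involve the entropy of $w$ relative to the equilibrium measure of its support, cf. Alpan and Zinchenko (2020). That entropy is not controlled by $a$.

**Theorem 4.2** *Assume (A1), (A2) and (S1)-(S3), and let $w=1-g$. There are random variables $W_n$ such that, for all $0<\eta<L<\infty$,*

$$\max_{\eta\le p\delta\le L}\big|AIC(p)-W_n-n\log v_p(w)-p\big|=o_P(\nu+\sqrt n).$$

Thus the noise refunds half of the penalty $2p$, and its spectrum drops out. By Theorem 4.1, fitting the hole gains at most $(1+o(1))\,p\,\pi^2\nu^2/(4n)$. Comparing this gain with the remaining penalty $p$ gives the constant $2/\pi$.

## 5 Summary and discussion

The sieve bootstrap does not escape the difficulty of estimating a spectral density from residuals. Its variances are essentially those of the fitted autoregression, and they break down when this autoregression resolves the hole. Theorem 3.1(i) gives a safeguard: keep the largest order small compared with $n/(\nu+\|b\|^2+\sqrt n)$.

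In the simulation of Bühlmann (1996), $n=512$ and the standardized Parzen kernel has $c_K\approx1.38$. The bandwidth $0.05$, behind the variance estimate which failed, gives $\nu\approx1.2\sqrt n$. The bandwidth $0.19$, behind the bootstrap which worked, gives $\nu\approx0.3\sqrt n$. The two values lie on opposite sides of $[2/\pi,1]$. This is only suggestive, since our results are asymptotic and our treatment of the boundary differs.

Several cases are left open. Below the threshold we have not treated arbitrarily long search ranges. Strongly oversmoothed pilots violate (S3) and are covered only by Theorem 3.1(i). We have not considered data-dependent smoothers, or bands over a growing number of points. Finally, we do not know whether Theorem 4.1 holds for all $a<1$.

## Appendix

For a Fourier or power series $T$, let $|T|_1$ be the sum of the moduli of its coefficients and $\|T\|_q=(\int|T|^q)^{1/q}$. For a random variable, $\|\cdot\|_{(q)}$ is the $L^q$ norm. We write $\Gamma_p(F)$ for the $p\times p$ Toeplitz matrix with symbol $F$. Constants $C$ do not depend on $n$ or $p$.

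We begin with the prediction inequality. For $0<a<1$ put $\theta=\pi a$, $\kappa=\cos(\theta/2)$ and $E=\{\theta<|\lambda|\le\pi\}$. The equilibrium density of $E$ is

$$\rho(\lambda)=\frac{|\sin(\lambda/2)|}{(\sin^2(\lambda/2)-\sin^2(\theta/2))^{1/2}}\,1_E(\lambda),$$

and $\rho\ge1$ on $E$. Let $\mathcal P_r$ denote convolution with the Poisson kernel, and $u^\#$ the symmetric decreasing rearrangement of $u$ on $[-\pi,\pi]$. The rearrangement inequality on the circle states that

$$\int u_1\,\mathcal P_ru_2\le\int u_1^\#\,\mathcal P_ru_2^\#$$

for bounded $u_1,u_2$, cf. Baernstein and Taylor (1976). We use it much as Ferone and Volzone (2021) do for the fractional Laplacian.

**Lemma A.1** *Let $u$ be continuous on the circle, with $u-\mathcal P_ru\le N\log(1/r)$ for all $0<r<1$. Then $\int u^\#\rho\ge\int u+2N\log\kappa$.*

Proof: Let $G(\lambda)=\mathrm{arccosh}(\cos(\lambda/2)/\kappa)$ for $|\lambda|\le\theta$, and $G=0$ on $E$. This function is non-negative and symmetric decreasing. With $D(z)=1-2z\cos\theta+z^2$, the function

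$$F(z)=\log\frac{1+z+\sqrt{D(z)}}2$$

is analytic in the unit disc, and $F(0)=0$. On the circle, $\mathrm{Re}\,F=G+\log\kappa$. Moreover $zF'(z)=\frac12(1-(1-z)/\sqrt{D(z)})$ belongs to the Hardy space $H^1$ and has real part $(1-\rho)/2$ on the circle. Hence $\int G=-\log\kappa$ and $r\,\partial_r\mathcal P_rG=\mathcal P_r(1-\rho)/2$. It follows that

$$(G-\mathcal P_rG)/\log(1/r)\to(1-\rho)/2\quad\text{in }L^1\qquad(r\to1).$$

By Ryff (1970), $u=u^\#\circ\omega$ almost everywhere for a measure preserving map $\omega$. Put $\tilde G=G\circ\omega$. Then $\tilde G^\#=G$ and $\int\tilde Gu=\int Gu^\#$, so that

$$\int u^\#(G-\mathcal P_rG)=\int G(u^\#-\mathcal P_ru^\#)\le\int\tilde G(u-\mathcal P_ru)\le N\log(1/r)\int G .$$

Divide by $\log(1/r)$ and let $r\to1$. □

**Lemma A.2** *Let $0\le w\le1$ and $\int w=1-a$. Let $Q$ be a polynomial of degree $p\ge1$ whose constant and leading coefficients have modulus one. Then*

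$$\int|Q|^2w\ge2\kappa^{2p}(1-\Lambda(a)),\qquad\Lambda(a)=\int1_E\,\rho\log(2\rho-1).$$

*Moreover $\Lambda(a)/a\to4\pi/\sqrt{27}$ as $a\to0$.*

Proof: We bound a second moment through logarithmic potentials, an idea also found in Baernstein et al. (2011). Let $\mu$ be the semicircle law on $[-2,2]$, and for $y\ge0$ put

$$V(y)=2+2\int_{-2}^2\log|y^2-x^2|\,\mu(dx).$$

The classical formula for the potential of $\mu$ gives $V(y)=y^2$ on $[0,2]$, and $V(2\cosh t)=2+4t+2e^{-2t}$ for $t\ge0$. So $V$ is continuous and increasing. For a number $\varrho\ge1$, the function $\varrho V(y)-y^2$ is non-decreasing on $[0,2]$, and its derivative at $y=2\cosh t$ is $4\varrho e^{-t}-4\cosh t$. Its maximum is therefore attained where $e^{2t}=2\varrho-1$, which yields

$$\varrho V(y)-y^2\le2\varrho\log(2\varrho-1).\tag{A.1}$$

Now put $y=|Q|/\kappa^p$ and $u=V(y)$. For each $x$, $z^p(y^2-x^2)$ agrees on the circle with a polynomial of degree $2p$ whose leading coefficient has modulus $\kappa^{-2p}$. Jensen's formula gives $\int u\ge2-4p\log\kappa$.

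For $|\zeta|\le1=|z|$ we have $\mathcal P_r\log|z-\zeta|=\log|z-r\zeta|$ and

$$|z-r\zeta|^2-r|z-\zeta|^2=(1-r)(1-r|\zeta|^2)\ge0 .$$

Thus $(I-\mathcal P_r)\log|z-\zeta|\le\frac12\log(1/r)$. The same holds for $|\zeta|>1$, because $|z-\zeta|=|\zeta||z-1/\bar\zeta|$. Summing over the $2p$ zeros and integrating in $x$, we see that Lemma A.1 applies to $u$ with $N=2p$. It gives $\int V(y^\#)\rho\ge2$.

Among weights with $0\le w\le1$ and mass $1-a$, the integral $\int y^2w$ is smallest when $w$ sits on the smallest values of $y$. Hence by (A.1),

$$\int y^2w\ge\int1_E(y^\#)^2\ge\int V(y^\#)\rho-2\Lambda(a)\ge2-2\Lambda(a).$$

For the last claim, the substitution $\cos(\lambda/2)=\kappa\cos\varphi$ gives

$$\Lambda(a)=\frac2\pi\int_0^{\pi/2}\log\Big(2\sqrt{1+\tan^2(\theta/2)/\sin^2\varphi}-1\Big)d\varphi .$$

Put $\varphi=x\tan(\theta/2)$ and use dominated convergence, with $\sin\varphi\ge2\varphi/\pi$. This yields

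$$\frac{\Lambda(a)}a\to\int_0^\infty\log\big(2\sqrt{1+x^{-2}}-1\big)dx=\int_0^\infty\frac{4\,dt}{e^t+3e^{-t}}=\frac{4\pi}{\sqrt{27}},$$

where we set $x=\sinh t$ and integrated by parts. □

**Proof of Theorem 4.1.** The case $a=0$ is trivial. Let $A_p$ attain $v_p=v_p(w)$, and let $\phi_{pp}$ be the partial autocorrelations of $w$. The Levinson recursion reads

$$A_p(z)=A_{p-1}(z)-\phi_{pp}z^pA_{p-1}(1/z),\qquad v_p=v_{p-1}(1-\phi_{pp}^2).$$

In $L^2(w)$, the polynomials $A_{p-1}(z)$ and $z^pA_{p-1}(1/z)$ have squared norms $v_{p-1}$ and inner product $\phi_{pp}v_{p-1}$.

We use induction, starting from $v_0=1-a$. If $|\phi_{pp}|\le\sin(\theta/2)$, then $v_p\ge\kappa^2v_{p-1}$ and the step is complete. Otherwise take

$$Q(z)=A_{p-1}(z)-\mathrm{sign}(\phi_{pp})z^pA_{p-1}(1/z).$$

Then $\int|Q|^2w=2v_{p-1}(1-|\phi_{pp}|)=2v_p/(1+|\phi_{pp}|)$. By Lemma A.2,

$$v_p/\kappa^{2p}\ge(1+\sin(\pi a/2))(1-\Lambda(a))=1-\Big(\frac{4\pi}{\sqrt{27}}-\frac\pi2\Big)a+o(a).$$

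The right side depends on $a$ only, and $4\pi/\sqrt{27}-\pi/2=0.847\ldots<1$. It is therefore at least $1-a$ for small $a$. □

**Lemma A.3** *Let $w$ be as in Theorem 4.1 and $pa\le L$. Write $A_p=\sum_kA_{p,k}z^k$ and $d_k=\int e^{-ik\lambda}A_pw$. With $C$ depending only on $L$,*

$$|A_p|_1\le C,\qquad1-v_p(w)\le Ca,\qquad\Gamma_{p+1}(w)\ge C^{-1}I,\qquad|A_{p,k}|+|d_k|\le Ca\quad(k\ge1).$$

Proof: Theorem 4.1 gives $\sum_{k\le p}\phi_{kk}^2\le\log(v_0/v_p)\le Cpa^2$. This proves the second claim and bounds $v_p$ away from zero. By the recursion and the Cauchy-Schwarz inequality,

$$|A_p|_1\le\prod_{k\le p}(1+|\phi_{kk}|)\le e^{Cpa}.$$

So $v_p/|A_p|^2$ is bounded below. It has the same Fourier coefficients as $w$ up to lag $p$, which proves the third claim. Finally, $|A_{p,k}-d_k|=|\int e^{-ik\lambda}A_p(1-w)|\le Ca$, where $d_k=0$ for $1\le k\le p$ and $A_{p,k}=0$ for $k>p$. □

We turn to the random part, taking $\mathbb E\varepsilon_t^2=1$ without loss of generality. By (A2) and Wiener's lemma, $f=|\Psi|^2$ is bounded away from zero and infinity, $\sum j|\psi_j|<\infty$ and $\sum|jR(j)|<\infty$. Let $\hat I=\sum_j\hat R(j)e^{ij\lambda}$ be the periodogram of the residuals. For $F=\sum_jF_je^{ij\lambda}$ put

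$$\xi_j=n^{-1}\sum_{t=1}^n(\varepsilon_t\varepsilon_{t-|j|}-1_{[j=0]}),\qquad\xi(F)=\sum_jF_j\xi_j .$$

The variables $\xi_0,\xi_1,\dots$ are uncorrelated, with variance $1/n$ for $j\ge1$. Hence, for non-random $F$,

$$\|\xi(F)\|_{(2)}\le Cn^{-1/2}\|F\|_2.\tag{A.2}$$

**Lemma A.4** *Assume (A1), (A2) and (S1), and fix $L$.*

*(i) $\|\hat R(j)-R(j)\|_{(2)}\le C\delta$ for $|j|\le L/\delta$.*

*If (S2) and (S3) hold as well, we have the following.*

*(ii) Uniformly over non-random trigonometric polynomials $T$ of degree at most $L/\delta$,*

$$\int T\hat I=\int Tfw+\xi(Tf)+e(T),\qquad\|e(T)\|_{(2)}=o(\delta)|T|_1 .$$

*(iii) $\|\Gamma_p(\hat I)-\Gamma_p(fw)\|=o_P(1)$ in operator norm, for $p\le L/\delta$.*

Proof: Let $0\le j\le L/\delta\le L\sqrt n$, and extend the vectors $Z,X,b$ by zero. First,

$$n^{-1}\langle Z,B^jZ\rangle=\sum_{l,l'}\psi_l\psi_{l'}\ n^{-1}\sum_{t=1}^{n-j}\varepsilon_{t-l}\varepsilon_{t+j-l'} .$$

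The inner average differs from $\xi_{j+l-l'}+1_{[l'=j+l]}$ in $O(j+l+l')$ summands. These are orthonormal if $l'\ne j+l$, and otherwise their number is $O(l')$. So the difference has $L^2$ norm at most $C(\sqrt j+l+l')/n$, and

$$\|n^{-1}\langle Z,B^jZ\rangle-R(j)-\xi(e^{ij\lambda}f)\|_{(2)}=O(n^{-3/4}).\tag{A.3}$$

Since $X=b+(I-S)Z$, the difference $n\hat R(j)-\langle Z,B^jZ\rangle$ has three parts. The first is a constant of modulus at most $\|b\|^2$. The second is linear in $Z$, with $L^2$ norm at most $C\|b\|$. The third is $\langle Z,N_jZ\rangle$, where $N_j=SB^jS-SB^j-B^jS$. It is a quadratic form in the innovations, with variance at most $C\|N_j\|_F^2\le C\nu$ and mean at most $C\,\mathrm{tr}\,S\le C\nu$ in modulus. This proves (i).

For (ii) we compute this mean. Let $\Gamma=\sum_lR(l)B^l$, and let $E_n$ be the projection on the coordinates $1,\dots,n$. The trace norm of $(I-E_n)\Gamma E_n$ is at most $\sum|lR(l)|$. Hence the mean is

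$$\mathrm{tr}(N_jE_n\Gamma E_n)=\mathrm{tr}(N_j\Gamma)+O(1).$$

Now $\Gamma$ commutes with $B$, and $\|S\Gamma-\Gamma S\|_F\le C\|SB-BS\|_F$. By (S2),

$$\mathrm{tr}(N_j\Gamma)=-\mathrm{tr}((2S-S^2)B^j\Gamma)+O(\|S\|_F\|SB-BS\|_F)=-n\int e^{ij\lambda}fg+o(n\delta).$$

With (S3) and (A.3), this gives (ii) for $T=e^{\pm ij\lambda}$. The general case follows by linearity.

In (iii), the terms $e(\cdot)$ contribute at most $\sum_{|j|<p}|e(e^{ij\lambda})|=o_P(1)$. The rest is $\sum_lR(l)[\xi_{j-k+l}]_{j,k=1}^p$. The norm of the $l$-th matrix is at most $\sup_\lambda|T_l(\lambda)|$, where $T_l=\sum_{|j|<p}\xi_{j+l}e^{ij\lambda}$.

Apart from $\xi_0$ and a phase factor, $T_l(\lambda)$ consists of at most two martingales $n^{-1}\sum_t\varepsilon_t\sum_k\varepsilon_{t-k}e^{\pm ik\lambda}$, with $k$ running over at most $2p$ positive integers. Burkholder's inequality gives $\|T_l(\lambda)\|_{(4)}\le C\sqrt{p/n}$. By Nikolskii's inequality $\sup|T_l|\le Cp^{1/4}\|T_l\|_4$, we get $\mathbb E\sup|T_l|\le Cp^{3/4}n^{-1/2}\to0$, uniformly in $l$. □

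**Proof of Theorem 4.2.** First take a single sequence $p$ with $\eta\le p\delta\le L$. Note that $\delta\to0$, $a\le\delta$ and $1/n\le\delta^2$. For any real polynomial $\beta$ of degree at most $p$ with $\beta(0)=1$, completing the square gives

$$\hat v_p=\int|\beta|^2\hat I-u'\Gamma_p(\hat I)^{-1}u,\qquad u_k=\int e^{-ik\lambda}\beta\hat I\quad(1\le k\le p).\tag{A.4}$$

Let $A=A_p$ be as in Lemma A.3. Write $\Phi A=\beta+U$, where $U$ contains the powers above $p$. That lemma gives

$$|U|_1\le\sum_{j>p}|\phi_j|+Ca\sum_jj|\phi_j|=O(\delta),\qquad|\beta|_1\le C,\qquad\|A-1\|_2+\|\beta-\Phi\|_2=O(\delta^{1/2}).$$

*The first term of (A.4).* We have $f|\beta|^2=|A-\Psi U|^2$, and $\Psi U$ contains only powers above $p$. Since $|d_k|\le Ca$, it follows that $\int|\beta|^2fw=v_p(w)+O(\delta^2)$. Also $\|f|\beta|^2-1\|_2=O(\delta^{1/2})$. Lemma A.4(ii) and (A.2) now give

$$\int|\beta|^2\hat I=v_p(w)+\xi_0+o_P(\delta).\tag{A.5}$$

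*The second term.* Apply Lemma A.4(ii) to $u_k$. As $f\Phi=\bar\Psi$, its deterministic part is

$$\int e^{-ik\lambda}\beta fw=\sum_{l>p-k}\psi_ld_{k+l}-\int e^{-ik\lambda}Ufw .$$

As a vector in $k$, this has Euclidean norm at most $Ca\sum l|\psi_l|+C\|U\|_2=O(\delta)$. The random part $\xi(e^{-ik\lambda}\beta f)$ equals $\tilde u_k=\sum_l\psi_l\xi_{k+l}$, up to an error of $L^2$ norm $O(\sqrt{\delta/n})$. Therefore $\|u-\tilde u\|^2=o_P(\delta)$.

The vector $\tilde u$ has covariance matrix $\Gamma_p(f)/n$, so $\|\tilde u\|^2=O_P(p/n)=O_P(\delta)$. By Lemmas A.3 and A.4(iii),

$$u'\Gamma_p(\hat I)^{-1}u=\tilde u'\Gamma_p(fw)^{-1}\tilde u+o_P(\delta).$$

The matrix $\Gamma_p(fw)^{-1}-\Gamma_p(f)^{-1}$ is positive semidefinite, with trace at most $C\,\mathrm{tr}\,\Gamma_p(fg)\le Cpa\le C$. Replacing $fw$ by $f$ thus costs only $O_P(1/n)$.

Let $M$ be the $\infty\times p$ matrix with entries $\psi_{j-k}$, $j\ge1$, $1\le k\le p$, where $\psi_l=0$ for $l<0$. With $\boldsymbol\xi=(\xi_1,\xi_2,\dots)'$ we have $\tilde u=M'\boldsymbol\xi$ and $M'M=\Gamma_p(f)$. Hence $\tilde u'\Gamma_p(f)^{-1}\tilde u=\|\Pi\boldsymbol\xi\|^2$, where $\Pi$ is the projection on the range of $M$. Both $\Pi$ and the coordinate projection $E_p$ have rank $p$, so

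$$n\,\mathbb E\|(\Pi-E_p)\boldsymbol\xi\|^2=\|\Pi-E_p\|_F^2=2\,\mathrm{tr}(\Pi(I-E_p))\le C\|(I-E_p)M\|_F^2\le C\sum_ll\psi_l^2 .$$

It remains to evaluate $\sum_{k\le p}\xi_k^2$. For any sequences of positive lags $j\ne k$, the martingale central limit theorem shows that $\sqrt n(\xi_j,\xi_k)$ tends to a pair of independent standard normals. Indeed, the conditional variances and covariance are averages with variance $O(1/n)$, and (A1) gives Lyapunov's condition. So the variables $n\xi_k^2$, truncated at any fixed level, are asymptotically uncorrelated, uniformly in the lags. Without truncation they have mean one and, by Burkholder's inequality, bounded second moments. Since $p\to\infty$, we get $p^{-1}\sum_{k\le p}n\xi_k^2\to1$ in probability. Altogether,

$$u'\Gamma_p(\hat I)^{-1}u=p/n+o_P(\delta).\tag{A.6}$$

*Conclusion.* The quantities $1-v_p(w)$, $\xi_0$ and $p/n$ are $O_P(\delta)$. So (A.4)-(A.6) give

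$$\log\hat v_p=\log v_p(w)+\xi_0-p/n+o_P(\delta).$$

The left side is monotone in $p$. The function $\log v_p(w)-p/n$ changes by $O(\delta^2)$ per step, because $|\phi_{pp}|=|A_{p,p}|\le Ca$. Applying the expansion on finite grids of values of $p\delta$, with mesh tending to zero, makes it uniform. Take $W_n=n\xi_0$. □

**Lemma A.5** *Assume (A1), (A2), (S1), $\delta\to0$ and $P\to\infty$. If $\hat p\delta=o_P(1)$, the bootstrap is consistent.*

Proof: Choose non-random $q\to\infty$ with $q\delta\to0$ and $\mathbb P[\hat p\le q]\to1$. By Lemma A.4(i), the vector $(\hat R(j)-R(j))_{|j|\le q}$ has $\ell^1$ norm $O_P(q\delta)$ and Euclidean norm $O_P(\sqrt q\,\delta)$. In particular $\|\Gamma_{q+1}(\hat I)-\Gamma_{q+1}(f)\|=o_P(1)$.

Let $\Phi_p$ attain $v_p(f)$. By the inequality of Baxter (1962), $|\Phi_p-\Phi|_1\le C\sum_{j>p}|\phi_j|$ for large $p$. The Yule-Walker equations and the Cauchy-Schwarz inequality then give

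$$\max_{p\le q}|\hat\Phi_p-\Phi_p|_1=O_P(q\delta),\qquad\max_{p\le q}|\hat v_p-v_p(f)|=o_P(1).$$

For fixed $k$ and large $n$ we have $AIC(\hat p)\le AIC(k)$, so $v_{\hat p}(f)\le v_k(f)+o_P(1)$. Thus $v_{\hat p}(f)\to1$ in probability. Since $v_p(f)=1$ only if $\Phi_p=\Phi$, every fixed $p$ with $\Phi_p\ne\Phi$ is selected with vanishing probability. Hence $|\hat\Phi_{\hat p}-\Phi|_1=o_P(1)$.

We also have $\|X-Z\|^2/n=O_P(\delta)$. By Minkowski's inequality, the estimated innovations in step 3 differ from the true ones by $o_P(1)$ in mean square. The law of large numbers gives $d_2(\mathcal L^*(\varepsilon^*_0),\mathcal L(\varepsilon_0))=o_P(1)$.

As in Bickel and Freedman (1983), couple the pairs $(\varepsilon_t^*,\varepsilon_t)$ optimally and independently over $t$. Parseval's identity yields

$$\Delta_n\le\sup_\lambda|1/\hat\Phi_{\hat p}-\Psi|\,(\mathbb E^*\varepsilon_0^{*2})^{1/2}+\sup_\lambda|\Psi|\ d_2(\mathcal L^*(\varepsilon^*_0),\mathcal L(\varepsilon_0))=o_P(1).\qquad\square$$

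**Proof of Theorem 3.1.** In case (i), $P\delta\to0$ and Lemma A.5 applies.

In case (ii), $\delta$ is of exact order $n^{-1/2}$. By Theorem 4.1 there is a $\vartheta\in(0,1)$ such that, for large $n$ and all $p$,

$$\vartheta p\le n\log v_p(w)+p-n\log(1-a)\le p .$$

Fix $\eta>0$. By Theorem 4.2, with probability tending to one, the order $\lfloor\vartheta\eta\sqrt n/2\rfloor$ has a smaller AIC than every order in $[\eta\sqrt n,P]$. So $\hat p=o_P(\sqrt n)$, and Lemma A.5 applies again. □

The two remaining proofs use a bound for bootstrap variances. The function $\hat f=\hat v_{\hat p}/|\hat\Phi_{\hat p}|^2$ has Fourier coefficients $\hat R(j)$ for $|j|\le\hat p$. The number $n\hat v_{\hat p}$ is the sum of squares of the filtered, zero-padded residuals, so $\mathbb E^*\varepsilon_0^{*2}\le n\hat v_{\hat p}/(n-\hat p)$. With $\hat c(\lambda)=\sum_tc_te^{it\lambda}$, it follows that

$$Var^*\Big(\sum_tc_tZ_t^*\Big)\le\frac n{n-P}\int|\hat c|^2\hat f.\tag{A.7}$$

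**Proof of Theorem 3.3.** Let $pa\to\tau>0$, and put $T=\Gamma_{p+1}(g)$ and $\mathbf g=(g_0,\dots,g_p)'$. The upper left entry of $(I-T)^{-1}=I+T+T(I-T)^{-1}T$ is

$$1/v_p(w)=1+a+\mathbf g'(I-T)^{-1}\mathbf g .$$

Identify $\mathbb R^{p+1}$ isometrically with step functions on cells of length $a$. By (S4), $T\to\mathcal K_\tau$ in Hilbert-Schmidt norm and $\mathbf g/\sqrt a\to\chi1_{[0,\tau]}$ in $L^2$. By Lemma A.3, $I-T$ is bounded below, uniformly for bounded $\tau$. So $H$ is well defined and continuous, and $-a^{-1}\log v_p(w)\to H(\tau)$.

Theorem 4.1 now gives $H(\tau)\le1+\pi^2\tau/4$. Since $\chi(0)=1$, we also have $H(\tau)=1+\tau+o(\tau)$ as $\tau\to0$. Hence $2/\pi\le\gamma_*\le1$.

Whenever $\liminf\nu/\sqrt n>0$, the numbers $\delta$ and $a$ are of the same order, and Theorem 4.2 becomes

$$(AIC(p)-W_n)/\nu=-H(pa)+pa\,n/\nu^2+o_P(1),\tag{A.8}$$

uniformly for $pa$ in compact subsets of $(0,\infty)$. For smaller orders we use the monotonicity of $\hat v_p$, in the form

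$$AIC(p)\ge AIC(q)-2q\qquad(p\le q).\tag{A.9}$$

So for $pa\le\eta$ the left side of (A.8) is at least $-H(\eta)-\eta/\gamma^2+o_P(1)$, and $H(\eta)+\eta/\gamma^2\to H(0)$ as $\eta\to0$. With (A.8) and the continuity of $H$, this proves the statement about $\hat pa$.

If $\gamma<\gamma_*$, the only maximizer is $0$ and Lemma A.5 applies. If $\gamma>\gamma_*$, then $0$ is not a maximizer. For small $\eta>0$ and $q=\lfloor\eta/a\rfloor$ we then have $\mathbb P[\hat p\ge q]\to1$. Take $c_t=q^{-1/2}1_{[t\le q]}$, so that $F=|\hat c|^2$ is the Fejér kernel, with $|F|_1=q$ and $\|F\|_2^2\le q$. By (A.7) and Lemma A.4(ii), the bootstrap variance is at most $\int Ffw+o_P(1)$. The true variance is $\int Ff$, and

$$\int Ff-\int Ffw\ge\min f\int Fg\to\min f\int_{-\eta}^{\eta}(1-|x|/\eta)\chi(x)dx .$$

The limit is positive for small $\eta$. As $d_2$ dominates the difference of standard deviations, the bootstrap is inconsistent. □

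**Proof of Theorem 3.2.** Conditions (S1)-(S4) hold with $\nu=J$ and $b=0$, so (A.8) is available. Choose $\gamma_1$ with $2/\pi<\gamma_1<\liminf J/\sqrt n$. Fix $\tau>0$ and put $q=\lfloor\tau/a\rfloor$. By (3.1), $H(L)-L/\gamma_1^2$ is unbounded above, so we can choose $L$ with

$$H(L)-L/\gamma_1^2>H(\tau)+\tau/\gamma_1^2 .$$

Let $P\ge L/a$. By (A.8) and (A.9), with probability tending to one, the order $\lfloor L/a\rfloor$ beats every order $p\le q$. Thus $\mathbb P[\hat p>q]\to1$.

The estimation error is $\sum_tc_tZ_t$ and its bootstrap version is $\sum_tc_tZ_t^*$, where $c_t=S_{t_0t}$. Here $\|c\|^2=a$ and $|c_t|\le a$. With $\lambda_k=2\pi k/n$,

$$\hat c(\lambda)=\frac{e^{in\lambda}-1}{2n}\sum_{|k|<J/2}e^{i\lambda_kt_0}\Big(1-i\cot\frac{\lambda-\lambda_k}2\Big).$$

At most two frequencies lie at distance less than $2\pi/n$ from $\lambda$, and each contributes at most one in modulus. On either side of them the cotangent is monotone in $k$. The partial sums of $e^{i\lambda_kt_0}$ are bounded, because $t_0/n\to x\in(0,1)$. Summation by parts gives

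$$|\hat c(\lambda)|\le C/\big(1+n\,\mathrm{dist}(\lambda,[-\pi a,\pi a])\big).\tag{A.10}$$

The indicator of any arc has a majorant which is a trigonometric polynomial of degree at most $q$ and whose mean is larger by $1/(q+1)$. This is Selberg's construction, cf. Montgomery (1994, Ch. 1). Let $T$ be this majorant for the arc $|\lambda|\le\pi a+1/q$. Then $T\ge0$ and $\int T\le a+2/q$. So all coefficients of $T$ are $O(a)$, whence $|T|_1=O(1)$ and $\|T\|_2^2=O(a)$. By (S4),

$$\int Tg=\int T\,1_{[|\lambda|\le\pi a]}+o(a)\ge a+o(a),\qquad\text{so that}\qquad\int Tw\le2/q+o(a).$$

By (A.10), $|\hat c|^2\le CT+C(q/n)^2$, and $(q/n)^2=O(J^{-2})=o(a)$. On the event $\hat p>q$ we have $\int T\hat f=\int T\hat I$, however large $\hat p$ is. Hence (A.7), Lemma A.4(ii) and (A.2) give

$$Var^*\Big(\sum_tc_tZ_t^*\Big)\le C\int T\hat I+C(q/n)^2\hat R(0)\le C_1a/\tau+o_P(a),$$

where $C_1$ depends only on $x$ and $f$.

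By Chebyshev's inequality, both bootstrap quantiles have modulus at most $(2Var^*/\alpha)^{1/2}$. The true error has variance at least $a\min f$. It is asymptotically normal, because its coefficients on the innovations are $O(a)=o(\sqrt a)$. The upper limit of the coverage is therefore at most $C_2(\alpha\tau)^{-1/2}$, with $C_2$ independent of $\tau$. Choose $\tau$ so large that this is at most $\eta$. □
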